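\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Claim,sibling=theorem]{claim}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\U}{\mathcal{U}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tn}[1]{\lVert #1\rVert_{\mathbb{T}}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\Cand}{\mathrm{Cand}}

\title{Combinatorial $n$-Fold ILPs in Polynomial Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
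Gupta, Jain, Seetharaman and Zehavi [IPEC 2025] solve combinatorial $n$-fold ILPs with $r$ global constraints and coefficients bounded by $\Delta$ through a shortest path computation. Their graph has $q\cdot(nr\Delta)^{\Oh(r)}$ vertices, where $q$ is the sum of the local right-hand sides. We show that polynomial space suffices, and that only blocks with at least three distinct columns have to be counted in the exponential term. If there are $w\le n$ such blocks, our deterministic algorithm takes $(w+1)^{\Oh(r)}(r\Delta)^{\Oh(r(\log r+\log\log\Delta))}$ time, up to a polynomial factor, for arbitrary costs and right-hand sides. The case $w=0$ contains all ILPs with $r$ equations and bounded variables. Rohwedder and W\k{e}grzycki asked whether an exponent close to $r^2$ can be reached for binary ILPs in polynomial space; our exponent is nearly linear in $r$. As applications, \textsc{Lobbying} with $k$ issues and \textsc{Binary Closest String} with $k$ strings are solved in polynomial space and $2^{\Oh(k\log^2k)}$ time, again up to a polynomial factor.
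\end{abstract}

\section{Introduction}

Since the work of Papadimitriou \cite{Pap}, integer linear programs (ILPs) with few constraints have been solved by dynamic programming over partial sums of columns. Most later progress has come from showing that fewer partial sums matter, and the Steinitz Lemma has been the main tool for this \cite{EW}. The partial sums that remain are still stored in a table, so the memory used is exponential in the number of constraints.

Rohwedder and W\k{e}grzycki \cite{RW} showed that the table can be avoided when the variables have no upper bounds. For $r$ equations with coefficients bounded by $\Delta$, their algorithm uses polynomial space and time
\begin{equation}\label{eq:RW}
(r\Delta)^{\Oh(r(\log r+\log\log\Delta))}\cdot\poly ,
\end{equation}
where $\poly$ stands for a polynomial of fixed degree in the input length. It relies on an optimal solution of small support, which need not exist for binary variables. For that case they observe that Savitch's method \cite{Sav} gives time $(r\Delta)^{\Oh(r^3\log(r\Delta))}\cdot\poly$, and they leave open whether the exponent can be brought close to $\Oh(r^2)$.

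\paragraph*{Block-structured ILP.}
An upper bound on a variable is the simplest kind of local constraint. In a \emph{combinatorial $n$-fold ILP}, introduced by Knop, Kouteck\'y and Mnich \cite{KKM}, the variables are divided into $n$ bricks, the sum of each brick is prescribed, and $r$ global constraints link the bricks. Such programs model problems on strings, elections and schedules. Their solutions typically have at least $n$ non-zero entries, so the obstacle met in \cite{RW} is present here as well.

\subsection{Background and our contribution}

\paragraph*{Our setting.}
We consider the program studied by Gupta, Jain, Seetharaman and Zehavi \cite{GJSZ}:
\begin{equation}\label{P1}\tag{$\mathbf{P_1}$}
\min\Big\{c^\T x \;\Big|\; \sum_{i\in[n]}T^{(i)}x^{(i)}=b^{(0)},\quad \mathbf 1^\T x^{(i)}=b^{(i)}\text{ and } x^{(i)}\in\Z_{\ge0}^t\text{ for all } i\in[n]\Big\}.
\end{equation}
All data are integers given in binary. The blocks $T^{(i)}\in\Z^{r\times t}$ may differ from one another, and $\Delta$ is the maximum of $4$ and the absolute values of their entries. With $q=\sum_{i\in[n]} b^{(i)}$, the main theorem of \cite{GJSZ} solves \eqref{P1} in time $\Oh(nt\cdot(n\Delta(n+1+4r))^r\cdot q)$. It does so by building a graph with about $q\,(n\Delta(n+1+4r))^r$ vertices.

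Call a block \emph{wide} if it has at least three distinct columns, and \emph{narrow} otherwise. Our main result is the following.

\begin{theorem}\label{thm:main}
If \eqref{P1} has $w$ wide blocks, then it can be solved deterministically in polynomial space and time
\[
(w+1)^{\Oh(r)}\cdot(r\Delta)^{\Oh(r(\log r+\log\log\Delta))}\cdot\poly .
\]
The same holds with $w$ replaced by $\min\{w,(r\Delta)^r\}$.
\end{theorem}

A variable with column $A_j$ and range $[0,u_j]$ is a block with columns $A_j$ and $0$ and right-hand side $u_j$. Hence the theorem covers the following program with $w=0$:
\begin{equation}\label{P2}\tag{$\mathbf{P_2}$}
\min\{c^\T x\mid Ax=b,\ 0\le x\le u,\ x\in\Z^N\}.
\end{equation}

\begin{corollary}\label{cor:bounded}
If $A$ has $r$ rows and entries bounded by $\Delta\ge4$ in absolute value, then \eqref{P2} can be solved deterministically in polynomial space and time \eqref{eq:RW}.
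\end{corollary}

This answers the question of \cite{RW}, with the same bound as theirs for variables without upper bounds.

We next compare with the existing algorithms for \eqref{P1}. Rohwedder \cite{Roh} obtains essentially the bound of \cite{GJSZ}. Jansen, Kahler, Pirotton and Tutas \cite{JKPT} keep the factor $(nr\Delta)^{\Oh(r)}$ and make the dependence on $q$ logarithmic; see also \cite{JOS}. Cslovjecsek et al.\ \cite{CEHRW} need time $(r\Delta)^{\Oh(r^2)}(nt)^{1+o(1)}$. We know of no polynomial space bound for any of these algorithms. Applying \cite{RW} to all $n+r$ rows does give polynomial space, but the time is then exponential in $n$. Up to the factor \eqref{eq:RW} and the constants in the exponents, Theorem~\ref{thm:main} attains the better of $(nr\Delta)^{\Oh(r)}$ and $(r\Delta)^{\Oh(r^2)}$ in polynomial space. In addition, it replaces $n$ by $w$.

The result has two limitations. For small $n$, the table-based algorithms are faster, because of the factor $\log r+\log\log\Delta$ in our exponent. Removing this factor is posed as an open problem in \cite{RW} even without local constraints. Also, we have not been able to remove the dependence on $w$; Section~\ref{sec:overview} explains where our argument needs narrow blocks.

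\paragraph*{Contemporaneous related works.}
Chen, Mao and Zhang \cite{CMZ} recently solved \eqref{P2} for fixed $r$ with a factor $\Delta^{2r+\varepsilon}$, and Chen, Lian, Mao and Zhang \cite{CLMZ} lowered the exponent. According to the account in \cite{CLMZ}, Jansen and Schumacher \cite{JS} achieve time $2^{\Oh_\eta(r\log^2r)}\Delta^{(1+\eta)r}\cdot\poly$ for every fixed $0<\eta\le1$. These algorithms maintain tables of residual right-hand sides. For $\Delta=r^{\Oh(1)}$, Corollary~\ref{cor:bounded} gives the same $2^{\Oh(r\log^2r)}\cdot\poly$ time as \cite{JS}, and what we add is the space bound.

Our outer loop has the same ingredients as \cite{CMZ}: it removes heavy columns, adds thin coordinates in the manner of Lenstra \cite{Len}, and measures progress by a volume. The difference is that we follow a single approximate right-hand side and bound the number of bits needed to keep it up to date.

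\paragraph*{Preliminaries.}
We use polynomial-time linear programming and the following form of the Steinitz Lemma.

\begin{proposition}[\cite{EW}]\label{prop:steinitz}
Let $v_1,\dots,v_m\in\R^k$ have sum $s$ and satisfy $\nrm{v_i}_\infty\le\sigma$. They can be ordered so that, for every $j\in[m]$, the sum of the first $j$ vectors is within $\ell_\infty$-distance $2k\sigma$ of $(j/m)s$.
\end{proposition}

Several other steps adapt known ideas, and we prove them in the form we need. Disjoint subsets with equal sums were used by Erd\H{o}s and S\'ark\"ozy \cite{ErS}. Claim~\ref{clm:fourier} is a Fourier argument of Bogolyubov type \cite{TV}, and Claim~\ref{clm:round} uses the maximal-volume principle \cite{GT}. Lemma~\ref{lem:ball} combines Savitch's recursion with hashing \cite{FKS} and $\varepsilon$-nets \cite{HW}. Lemma~\ref{lem:core} follows the support bound of \cite{ES} and the idea of \cite{RW} of recovering a support from its sum.

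\paragraph*{Notation.}
We write $[m]=\{1,\dots,m\}$, and $\log$ has base $2$. The distance from $a\in\R$ to the nearest integer is $\tn a$, and $\equiv$ denotes congruence modulo $1$. For a matrix $\Psi$, column $j$ is $\Psi_j$ and row $\alpha$ is $\Psi[\alpha,\cdot]$. An algorithm \emph{enumerates} a list if it produces the entries one at a time without having to store them. We make no attempt to optimize constants.

\section{Technical Overview}\label{sec:overview}

Throughout, $L$ is an integer larger than a suitable absolute constant. Positive integers $\Delta_1,\dots,\Delta_d$ are \emph{$L$-admissible} if
\[
\prod_{i\in[d]}(L\Delta_i)\le2^L .
\]
In particular $d\le L/\log L$. For \eqref{P1} we choose $L=\Theta(r\log(r\Delta))$ with $(L\Delta)^r\le2^L$, so that \eqref{eq:RW} reads $2^{\Oh(L\log L)}\cdot\poly$. In the first two lemmas, $L$ is part of the input and is given in unary.

The main step finds the optimum of \eqref{P2} up to a quasi-polynomial error.

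\begin{restatable}[\textbf{Locating the optimum}]{lemma}{lemlocate}\label{lem:locate}
Consider \eqref{P2} with $d$ rows and $|A_{ij}|\le\Delta_i$, where $\Delta_1,\dots,\Delta_d$ are $L$-admissible. In polynomial space and time $2^{\Oh(L\log L)}\cdot\poly$ we can enumerate integer vectors in $[0,u]$ with the following property. If \eqref{P2} has a unique optimal solution $x^*$, then one of them is within $\ell_1$-distance $D_L=L^{\Oh(\log L)}$ of $x^*$.
\end{restatable}

The algorithm works in rounds and reads an advice string. In each round it solves an LP and finds a linear function, congruent modulo $1$ to a combination of the current rows, that varies little over all solutions as cheap as $x^*$. Variables with a large coefficient in this function are almost determined, so they are frozen. The function then becomes a new row. There are $\Oh(L)$ rounds.

The frozen values are slightly wrong, which shifts the right-hand side of the remaining variables by an unknown vector. Describing that vector in full in every round would take a number of advice bits quadratic in $L$. Instead, we freeze additional variables and choose the threshold so that the cost of describing the shift is paid for by the decrease of a log-determinant. Then $\Oh(L\log L)$ bits suffice in total, and we can try all advice strings.

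The second step searches a ball. A \emph{choice instance} consists of explicitly given lists of options, each option having a vector in $\Z^d$ and an integer cost. A \emph{selection} takes one option from every list, and its sum and cost are obtained by addition. The \emph{distance} between two selections is the number of lists on which they differ.

\begin{restatable}[\textbf{Searching a ball}]{lemma}{lemball}\label{lem:ball}
Consider a choice instance in which options on the same list differ by at most $\Delta_i$ in coordinate $i$, where $\Delta_1,\dots,\Delta_d$ are $L$-admissible. Given a selection $a$, a target $v$ and a radius $D$, we can, in polynomial space and time $(D+1)^{\Oh(d)}2^{\Oh(L\log L)}\cdot\poly$, either return a selection with sum $v$ or report failure. If some cheapest selection with sum $v$ is within distance $D$ of $a$, then a cheapest one is returned.
\end{restatable}

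Freezing a variable of a narrow block removes the whole block. Freezing a variable of a wide block at a wrong value would leave the rest of the block with an unknown local right-hand side, and our proof of Lemma~\ref{lem:locate} does not allow for this. We therefore treat the wide blocks first, using the next lemma.

\begin{restatable}[\textbf{A core for the wide blocks}]{lemma}{lemcore}\label{lem:core}
Suppose that \eqref{P1} has a unique optimal solution $x^*$, and let $W\subseteq[n]$. There is a non-negative integer vector $x^\circ$ on the bricks in $W$ with the following properties, where a variable $j$ is called \emph{heavy} if $x^\circ_j\ge L$.
\begin{enumerate}
\item Brick $i$ of $x^\circ$ sums to $\min\{b^{(i)},L^3\}$, and $x^\circ$ is the unique cheapest non-negative integer vector with its local and global sums.
\item If $j$ is not heavy, then $x^*_j=x^\circ_j$.
\item The bricks with at least two heavy variables contain at most $9L/\log L$ heavy variables in total.
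\end{enumerate}
\end{restatable}

We guess the global sum of $x^\circ$ and recover $x^\circ$ with Lemma~\ref{lem:ball}. What remains is an instance of \eqref{P2} with few additional rows.

\section{Proof of Theorem~\ref{thm:main}}

We prove the three lemmas in order and combine them in Section~\ref{sec:alg}.

\subsection{Locating the optimum: Proof of Lemma~\ref{lem:locate}}

\lemlocate*

Put
\[
F=L^{40},\qquad H=7\lceil3\log L\rceil,\qquad D_L=F^H,\qquad V=\prod_{i\in[d]}(\Delta_iF^H)\le2^{40HL}\le2^{L^2}.
\]

\paragraph*{States.}
A \emph{state} consists of a set $J$ of active variables, a frozen value $\hat x_j$ for each $j\notin J$, a rational matrix $\Psi$ with $k\le L^2$ rows and columns indexed by $J$, and a vector $\beta\in\mathbb Q^k$. All entries of $\Psi$ have absolute value at most $1/F$. For $i\le d$ we have $\Psi_{ij}=A_{ij}/(\Delta_iF^H)$. Each further row $\alpha$ comes with an integer vector $\bar x^\alpha\in[0,u_J]$, its \emph{centre}, and with a vector $\theta^\alpha$ such that
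\[
\Psi_{\alpha j}\equiv\theta^\alpha\cdot(\Psi_{1j},\dots,\Psi_{\alpha-1,j})\qquad\text{for all }j\in J.
\]
The state is \emph{good} if
\begin{equation}\label{eq:good}
\nrm{\Psi x^*_J-\beta}_\infty\le kF^{-2}
\qquad\text{and}\qquad
\sum_{j\in J}|\Psi_{\alpha j}|\,|x^*_j-\bar x^\alpha_j|\le F\quad\text{for all }\alpha>d .
\end{equation}
The initial state has $J=[N]$, $k=d$ and $\beta_i=b_i/(\Delta_iF^H)$, and it is good.

The columns of $\Psi$ lie in the lattice $\Lambda$ of all $v\in\R^k$ with $\Delta_iF^Hv_i\in\Z$ for $i\le d$ and $v_\alpha\equiv\theta^\alpha\cdot(v_1,\dots,v_{\alpha-1})$ for $\alpha>d$. Let $\U=\prod_{i\le d}[0,\Delta_iF^H)\times[0,1)^{k-d}$. We use three consequences of this triangular form.
\begin{itemize}
\item[(L1)] A half-open cube with integer side $\sigma$ contains exactly $V\sigma^k$ points of $\Lambda$.
\item[(L2)] Two points of $\Lambda$ that agree in the first $d$ coordinates and have $\ell_\infty$-distance less than $1$ are equal.
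\item[(L3)] For $v\in\Lambda\setminus\{0\}$, the average of $e^{2\pi\mathrm i\,\theta\cdot v}$ over $\theta\in\U$ is $0$.
\end{itemize}
For (L3), integrate along the first non-zero coordinate of $v$.

\paragraph*{Moves.}
Fix a good state. The LP $\min\{c_J^\T x\mid\nrm{\Psi x-\beta}_\infty\le1/F,\ 0\le x\le u_J\}$ is feasible. Compute an optimal vertex and dual multipliers $\eta$, so that the vertex minimizes $\bar c=c_J-\Psi^\T\eta$ over the box $[0,u_J]$. At most $k$ coordinates of the vertex are fractional, and $\bar c$ vanishes on them. Rounding down gives an integer minimizer $\bar x$ of $\bar c$ over the box with
\[
\nrm{\Psi(x^*_J-\bar x)}_\infty\le(k+2)/F .
\]

For each $j\in J$ introduce $u_j-\bar x_j$ \emph{moves} that raise $x_j$ by one and have vector $\Psi_j$, and $\bar x_j$ moves that lower it by one and have vector $-\Psi_j$. Each has weight $|\bar c_j|+1/(\nrm u_1+1)$. For a set $X$ of moves, $\Psi(X)$ is its sum and $\omega(X)$ its weight. Let $Z$ be a set of $\nrm{x^*_J-\bar x}_1$ moves leading from $\bar x$ to $x^*_J$, and let $\gamma^*=\omega(Z)$.

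\begin{claim}\label{clm:Z}
Every set $X$ with $\Psi(X)=\Psi(Z)$ has $\omega(X)\ge\gamma^*$. Moreover, $|Z|\le2^{L^2}$.
\end{claim}
\begin{proof}
A move of variable $j$ increases $\bar c^\T x$ by exactly $|\bar c_j|$. Let $X$ lead to the point $x$ of the box. If $x=x^*_J$, then $|X|\ge|Z|$ and we are done. Otherwise $x$, completed by the values of $x^*$ outside $J$, is another solution of \eqref{P2}. Then $\bar c^\T(x-x^*_J)=c_J^\T(x-x^*_J)\ge1>|Z|/(\nrm u_1+1)$, and so $\omega(X)>\gamma^*$.

Since weights are positive, no non-empty subset of $Z$ has sum zero. Order $Z$ by Proposition~\ref{prop:steinitz}. Its prefix sums are distinct points of $\Lambda$ with norm at most $(3k+2)/F<1/2$. By (L1), $|Z|<V$.
\end{proof}

\paragraph*{A flat direction.}
Assume $Z\ne\emptyset$, so that $\gamma^*>0$. A set $X$ of moves is \emph{light} if
\[
\omega(X)\le\gamma^*,\qquad|X|\le2^{L^2},\qquad\nrm{\Psi(X)}_\infty\le L^3/F .
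\]
A vector $\theta\in\R^k$ is \emph{$M$-trivial} if some $y$ with $\nrm y_\infty\le M$ satisfies $\theta\cdot\Psi_j\equiv y\cdot\Psi_j$ for all $j\in J$. A \emph{bundle} is a non-empty set of at most $L^2$ moves. A \emph{family} is a collection of pairwise disjoint bundles with a common sum.

\begin{claim}\label{clm:bundles}
Every set $Y$ of at least $L^4$ moves contains, for some $1\le p<L^2$, a family of bundles of size $p$ and a family of bundles of size $p+1$, each with at least $|Y|/(2L^4)$ bundles.
\end{claim}
\begin{proof}
Let $\mu(p)$ be the largest number of sequences of $p$ distinct moves of $Y$ that have a common sum. Then $\mu(0)=1$ and $\mu(p)\le|Y|\mu(p-1)$. By (L2), a sum of $L^2$ moves takes at most $\prod_i(2L^2\Delta_i+1)\le2^{3L}$ values. As $|Y|\ge L^4$, at least half of all sequences of length $L^2$ have no repetition. Hence $\mu(L^2)\ge|Y|^{L^2}2^{-3L-1}$.

It follows that $\mu(p)\ge|Y|\mu(p-1)/2$ holds for all but at most $3L+1$ values $p\in[L^2]$, and so for two consecutive values. For such a $p$, take $\mu(p)$ sequences with a common sum. Each move occurs in at most $p\mu(p-1)$ of them. A maximal disjoint subcollection therefore has at least $\mu(p)/(p^2\mu(p-1))\ge|Y|/(2L^4)$ members.
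\end{proof}

Removing families repeatedly, we can \emph{split} a light set into at most $L^7$ disjoint families and fewer than $L^4$ leftover moves. The first family may be prescribed.

\begin{claim}\label{clm:fourier}
Take at most $L^5$ light sets, possibly none and not necessarily disjoint, and split each of them. Suppose that family $f$ has $m_f$ bundles with sum $s_f$. Then some $\theta\in\U$ is not $(L+2)$-trivial and satisfies $m_f\tn{\theta\cdot s_f}\le L^{20}$ for all $f$.
\end{claim}
\begin{proof}
There are at most $L^{12}$ families. Put $n_f=\lfloor m_f/L^{20}\rfloor$. We first show that
\begin{equation}\label{eq:miss}
\sum_fg_fs_f\ne\Psi(Z)\qquad\text{for all integers }0\le g_f\le2L^5n_f .
\end{equation}
Process the families by increasing $m_f$. From family $f$ take $g_f$ bundles that avoid all moves taken so far and weigh at most twice the average of the family. This is possible because at least $m_f/2$ bundles meet the weight condition, while at most $L^{12}\cdot L^2\cdot2m_f/L^{15}<m_f/2$ moves have been taken. The resulting set has sum $\sum_fg_fs_f$ and weight at most $4L^{-15}\cdot L^5\gamma^*<\gamma^*$. Now \eqref{eq:miss} follows from Claim~\ref{clm:Z}.

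Let the $g_f$ be independent, with $g_f$ a sum of $2L^5$ independent uniform elements of $\{0,\dots,n_f\}$. Put
\[
\xi=\sum_f(g_f-L^5n_f)s_f,\qquad v=\Psi(Z)-L^5\sum_fn_fs_f .
\]
By \eqref{eq:miss}, $\Pr[\xi=v]=0$. The families of one light set have a total sum of norm at most $2L^4/F$, and $\nrm{s_f}_\infty\le L^2/F$. Hence $\nrm{\sum_fn_fs_f}_\infty\le2L^{14}/F$ and $\nrm v_\infty\le L^{20}/F$.

The characteristic function of $\xi$ is
\[
\phi(\theta)=\prod_f\bigg|\frac1{n_f+1}\sum_{a=0}^{n_f}e^{2\pi\mathrm i\,a\,\theta\cdot s_f}\bigg|^{2L^5}\ge0 .
\]
Write $\mathbb E$ for the average over $\theta\in\U$. By (L3), $\Pr[\xi=v']=\mathbb E[\phi(\theta)\cos(2\pi\theta\cdot v')]$ for $v'\in\Lambda$. In particular, $0$ is a most likely value of $\xi$. As $\nrm\xi_\infty<2^{L^2-1}$, (L1) shows that $\xi$ takes at most $V2^{kL^2}\le2^{2L^4}$ values. Therefore
\[
\mathbb E\big[\phi(\theta)(1-\cos(2\pi\theta\cdot v))\big]=\mathbb E[\phi(\theta)]\ge2^{-2L^4}.
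\]

The vector $v$ is an integer combination of columns of $\Psi$. So an $(L+2)$-trivial $\theta$ has $\tn{\theta\cdot v}\le(L+2)kL^{20}/F\le1/6$, and then $1-\cos(2\pi\theta\cdot v)\le1/2$. The other $\theta$ thus contribute at least half of the left-hand side, and one of them has $\phi(\theta)\ge2^{-2L^4-2}\ge2^{-2L^5}$. For this $\theta$, every absolute value in the product is at least $1/2$. It is also at most $1/(2(n_f+1)\tn{\theta\cdot s_f})$. Hence $(n_f+1)\tn{\theta\cdot s_f}\le1$, which gives the claim.
\end{proof}

\begin{claim}\label{clm:flat}
Some $\theta\in\U$ is not $(L+2)$-trivial and satisfies $\sum_{e\in X}\tn{\theta\cdot\Psi(e)}\le L^{36}$ for every light set $X$.
\end{claim}
\begin{proof}
We first show that a light set $X$ violating the inequality for $\theta$ contains a family of $m$ bundles with sum $s$ such that $m\tn{\theta\cdot s}\ge L^{26}$. Give each move $e$ the value in $[-1/2,1/2)$ congruent to $\theta\cdot\Psi(e)$. Values below $2^{-L^2}$ in absolute value contribute at most $1$ in total. Group the other moves by sign and by the interval $[\varphi,(1+\frac1{2L^2})\varphi)$ that contains the absolute value, where $\varphi\le1/2$ runs through a geometric sequence. There are at most $L^5$ groups, so some group $Y$ has $|Y|\varphi\ge L^{31}/2$.

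Apply Claim~\ref{clm:bundles} to $Y$. In a bundle of size $p$, the absolute values add up to a number in $[p\varphi,p\varphi+\varphi/2]$. The totals for sizes $p+1$ and $p$ therefore differ by a number in $[\varphi/2,3\varphi/2]$, which is at least $\varphi/2$ away from $\Z$. So one of the two families has $\tn{\theta\cdot s}\ge\varphi/4$, and $m\tn{\theta\cdot s}\ge|Y|\varphi/(8L^4)\ge L^{26}$.

Now suppose that the claim fails. For $i=1,\dots,L^5$, obtain $\theta_i$ from Claim~\ref{clm:fourier} applied to the split sets $X_1,\dots,X_{i-1}$. Let $X_i$ be a light set violating the inequality for $\theta_i$, and split it starting with a family $(m_i,s_i)$ as above. Then
\[
m_i\tn{\theta_i\cdot s_i}\ge L^{26},\qquad m_i\tn{\theta_{i'}\cdot s_i}\le L^{20}\quad\text{for }i'>i .
\]
The $2^{L^5}$ subset sums of the $\theta_i$ lie in $L^5\U$, which is a union of at most $2^{2L^4}$ cubes of side $2^{-L^2}$. So two distinct subsets have sums in the same cube. The difference $\vartheta$ of these sums satisfies $m_i|\vartheta\cdot s_i|\le kL^2/F<1$ for every $i$. But if $i$ is the least index that belongs to exactly one of the subsets, then $m_i\tn{\vartheta\cdot s_i}\ge L^{26}-L^{25}$, a contradiction.
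\end{proof}

The algorithm does not know $\gamma^*$. It can nevertheless find a suitable direction without advice.

\begin{claim}\label{clm:find}
In polynomial space and time $V\cdot\poly$ we can compute a vector $\theta\in2^{-L^2}\Z^k$ that is not $L$-trivial and a row $\psi$ such that
\[
\psi_j\equiv\theta\cdot\Psi_j\ \text{ for all }j\in J,\qquad\sum_{j\in J}|\psi_j|\,|x^*_j-\bar x_j|\le F .
\]
\end{claim}
\begin{proof}
Let $K(\gamma)$ be the polytope of fractional sets of moves with weight at most $\gamma$, size at most $2^{L^2}$, and sum of norm at most $(k+2)/F$. It has variables $z_j^+,z_j^-$ for $j\in J$, counting the moves in each direction. It grows with $\gamma$, and $Z\in K(\gamma^*)$.

Go through the $V$ integer points $\theta^0\in\U$, and let $\psi^0_j\in[-1/2,1/2)$ be congruent to $\theta^0\cdot\Psi_j$. Discard $\theta^0$ if it is $(L+1)$-trivial. This is the same as $\psi^0=y^\T\Psi$ for some $\nrm y_\infty\le L+1$, so it is tested by an LP. For the remaining points, call $\gamma$ \emph{attainable} if there is $y\in[0,1]^k$ such that $\psi=\psi^0+y^\T\Psi$ satisfies
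\begin{equation}\label{eq:mass}
\max_{z\in K(\gamma)}\ \sum_{j\in J}|\psi_j|(z_j^++z_j^-)\le F-1 .
\end{equation}
After introducing upper bounds for the $|\psi_j|$ and dualizing the maximum, this is an LP feasibility problem. Restrict $\gamma$ to the multiples of $1/M$ between $0$ and the weight of all moves, where $M$ is a common denominator of the weights. Using binary search, find $\theta^0$ and $y$ with the largest attainable $\gamma$.

We check that $\gamma^*$ is attainable. Take $\theta'$ from Claim~\ref{clm:flat}, round it down to get $\theta^0$, and let $y=\theta'-\theta^0$. This $\theta^0$ is not discarded. As $\psi_j\equiv\theta'\cdot\Psi_j$ and $|\psi_j|\le2/3$, we have $|\psi_j|\le2\tn{\theta'\cdot\Psi_j}$. A vertex of $K(\gamma^*)$ has at most $k+2$ fractional coordinates, and rounding them down gives a light set. So the maximum in \eqref{eq:mass} is at most $2(L^{36}+k+2)\le F-1$.

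Hence the computed $\gamma$ satisfies $Z\in K(\gamma)$. Round the computed $y$ down to multiples of $2^{-L^2}$, which changes the left-hand side of \eqref{eq:mass} by at most $k/F\le1$. Return $\theta=\theta^0+y$ and $\psi=\psi^0+y^\T\Psi$.
\end{proof}

\paragraph*{One round.}
The algorithm repeats the following steps. An \emph{advice value} is a multiple of $F^{-4}$ in $[-F,F]$; it takes $\Oh(\log L)$ bits.
\begin{enumerate}
\item Compute $\bar x$ and output it together with the frozen values. Compute $\theta$ and $\psi$ as in Claim~\ref{clm:find}.
\item Read a level $h\in[H-6]$ from the advice, and let
\[
B=\{j\in J: |\psi_j|>1/F\ \text{ or }\ \nrm{\Psi_j}_\infty>F^{-h}\}.
\]
For $j\in B$, put $\hat x_j=\bar x_j$ if $|\psi_j|>1/F$. Otherwise put $\hat x_j=\bar x^\alpha_j$ for a row $\alpha$ with $|\Psi_{\alpha j}|>F^{-h}$; such a row has $\alpha>d$.
\item Read a set $R$ of rows and an advice value $\nu_\alpha$ for each $\alpha\in R$. By linear programming, find a real vector $x_B$ with
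\[
\nrm{x_B-\hat x_B}_1\le F^{h+2},\qquad\Big|\sum_{j\in B}\Psi_{\alpha j}(x_j-\bar x^\alpha_j)-\nu_\alpha\Big|\le F^{-4}\quad\text{for all }\alpha\in R .
\]
Here $\bar x^\alpha$ stands for $\hat x$ when $\alpha\le d$. Subtract $\sum_{j\in B}\Psi_jx_j$ from $\beta$, and remove $B$ from $J$ and from $\Psi$.
\item Read an advice value $\nu$. Append the row $\psi$, restricted to the new $J$, with centre $\bar x$ and vector $\theta$. Append $\nu+\sum_{j\in J}\psi_j\bar x_j$ to $\beta$.
\end{enumerate}
A run stops if a step cannot be carried out, if the advice is exhausted, or if $k$ would exceed $L^2$.

All numbers keep polynomial length. Indeed, a round multiplies the common denominator of $\Psi$ by at most $2^{L^2}$, the centres are integer points of the box, and the LP in Step~3 does not involve $\beta$.

To bound the advice, we use the following quantities, which the algorithm never computes:
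\[
\Phi(h)=\max_p\ \log\det\big(\Id+F^{2h}G_p\big),\qquad G_p=\sum_{j\in J}p_j\Psi_j\Psi_j^\T ,
\]
where $p\ge0$ and $\sum_jp_j\le1$. Let $\Phi'$ be the same function after Step~3.

\begin{claim}\label{clm:round}
In a good state with $Z\neq\emptyset$, there is advice of length $\Oh(\Phi(H)-\Phi'(H)+\log L)$ for which the next state is good and $\nrm{x^*_B-\hat x_B}_1\le F^{H-4}$.
\end{claim}
\begin{proof}
\emph{The level.} Some $h\in\{1,8,\dots,H-6\}$ satisfies
\begin{equation}\label{eq:level}
\Phi(h+6)\le2\Phi(h-1)+\log F .
\end{equation}
Otherwise $\Phi(H)\ge(2^{H/7}-1)\log F\ge(L^3-1)\log F$, whereas Hadamard's inequality gives $\Phi(H)\le2HL^2\log F$. Choose such an $h$. By \eqref{eq:good} and Claim~\ref{clm:find},
\[
\nrm{x^*_B-\hat x_B}_1\le F^2+kF^{h+1}\le F^{h+2}.
\]

\emph{The rows.} Among all square submatrices of $F^{h+5}\Psi$, including the empty one with determinant $1$, take one with the largest absolute determinant. Let $R$ be its rows and $C$ its columns. By Cramer's rule and maximality, every row of $\Psi$ agrees on $C$ with a combination of the rows in $R$ that has coefficients in $[-1,1]$. In any other column, the difference is $F^{-h-5}$ times the ratio of a bordered determinant to the chosen one. So it is at most $F^{-h-5}$ in absolute value.

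For every row $\alpha$ we have $|\sum_{j\in B}\Psi_{\alpha j}(x^*_j-\bar x^\alpha_j)|\le F$. This is \eqref{eq:good} for $\alpha>d$, and follows from $|\Psi_{\alpha j}|\le F^{-H}$ for $\alpha\le d$. Hence we can choose the $\nu_\alpha$ so that $x^*_B$ is feasible in Step~3. For the computed $x_B$ we get
\[
\Big\lVert\sum_{j\in B}\Psi_j(x_j-x^*_j)\Big\rVert_\infty\le2kF^{-4}+2F^{h+2}F^{-h-5}\le F^{-2}.
\]
Finally choose $\nu$ within $F^{-4}$ of $\sum_{j\in J\setminus B}\psi_j(x^*_j-\bar x_j)$. Then \eqref{eq:good} holds for the next state, which has $k+1$ rows.

\emph{The length.} We used $\Oh((|R|+1)\log F)$ bits. If $R\ne\emptyset$, let $p$ be uniform on $C$. The principal minor of $F^{2h+12}G_p$ on $R$ is at least $(F^2/|R|)^{|R|}\ge F^{|R|}$. Hence
\begin{equation}\label{eq:R}
|R|\log F\le\Phi(h+6).
\end{equation}

Now let $p$ attain $\Phi(h-1)$ and let $p'$ attain $\Phi'(H)$. Columns outside $B$ have squared length at most $kF^{-2h}$. So the eigenvalues of $S=\Id+F^{2H}G_{p'}$ are at most $2kF^{2H-2h}$. The weights $(kp'+p)/(k+1)$ give
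\[
2^{\Phi(H)}\ge\Big(\frac k{k+1}\Big)^k\det\Big(S+\frac{F^{2H}}kG_p\Big)\ge\frac14\det S\cdot\det\Big(\Id+\frac{F^{2h}}{2k^2}G_p\Big).
\]
As $2k^2\le F^2$, we obtain $\Phi(h-1)\le\Phi(H)-\Phi'(H)+2$. Together with \eqref{eq:level} and \eqref{eq:R}, this proves the claim.
\end{proof}

\paragraph*{Counting rounds and advice.}
Call a round \emph{dependent} if the row appended in Step~4 equals $y^\T\Psi$ for some $y$, and in that case take the $y$ of least Euclidean norm. Call the other rounds \emph{independent}.

\begin{claim}\label{clm:count}
A run has $\Oh(L)$ rounds, of which at most $40L/\log L$ are independent. The sum of $\log(1+\nrm y_2^2)$ over the dependent rounds is at most $80HL$.
\end{claim}
\begin{proof}
Let $\rho$ be the rank of the lattice generated by the columns of $\Psi$, and let $\delta$ be its covolume in its span, with $\delta=1$ if $\rho=0$. All columns have Euclidean length at most $1/L$. We have the following facts.
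\begin{itemize}
\item By Hadamard's inequality, $\delta L^\rho\le1$. Initially $\delta\ge1/V$, by the Cauchy--Binet formula.
\item If deleting columns lowers the rank by $a$, then $\delta$ grows by a factor of at least $L^a$. To see this, put back $a$ columns that restore the rank. If the rank stays but the lattice changes, then $\delta$ at least doubles.
\item A dependent row multiplies $\delta$ by $(1+\nrm y_2^2)^{1/2}$.
\item An independent row raises $\rho$ by one and multiplies $\delta$ by a positive integer. Indeed, the new lattice projects onto the old one, and the kernel is a non-zero subgroup of $\{0\}\times\Z$ because $\psi_j\equiv\theta\cdot\Psi_j$.
\end{itemize}
So $\delta$ never decreases and stays in $[1/V,1]$, which bounds the sum in the claim by $2\log V\le80HL$.

Define $\tilde\delta$ in the same way after multiplying the first $d$ rows by $F^{H-1}$. The entries are still at most $1/F$, so the same facts apply, with the corresponding $y$. Now initially $\tilde\delta\ge\prod_i(\Delta_iF)^{-1}\ge2^{-40L}$. Hence at most $40L$ deletions change the lattice. Also $\tilde\delta L^\rho$ never decreases, and it gains a factor $L$ in every independent round. This bounds the number of those rounds.

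Consider finally a dependent round whose deletion does not change the lattice. We have $\theta\cdot v\equiv y\cdot v$ for the surviving columns $v$, hence on the whole lattice, and hence for all columns present at the start of the round. Since $\theta$ is not $L$-trivial, $\nrm y_2>L$. There are therefore at most $40HL/\log L=\Oh(L)$ such rounds.
\end{proof}

In particular, the limit $k\le L^2$ is never reached. Initially $\Phi(H)\le d$, and only Step~4 can increase it. An independent row adds at most $\log(1+F^{2H})$, by the Hadamard--Fischer inequality. A dependent row adds at most $\log(1+\nrm y_2^2)$: with $G=F^{2H}G_p$, the new determinant is
\[
\det\big(\Id+G^{1/2}(\Id+yy^\T)G^{1/2}\big)\le\det(\Id+G)\,(1+\nrm y_2^2).
\]
By Claim~\ref{clm:count}, the increases total $\Oh(L\log L)$. As $\Phi(H)\ge0$, the same bound holds for the decreases.

Follow the advice of Claim~\ref{clm:round} as long as $Z\ne\emptyset$. After $\Oh(L)$ rounds and $\Oh(L\log L)$ bits we reach a state with $Z=\emptyset$. The vector output in that state agrees with $x^*$ on $J$, and its error outside $J$ is at most $\Oh(L)F^{H-4}\le D_L$. Running the algorithm on every advice string of length $\Oh(L\log L)$ takes polynomial space and time $2^{\Oh(L\log L)}\cdot V\cdot\poly$. This proves Lemma~\ref{lem:locate}.

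\subsection{Searching a ball: Proof of Lemma~\ref{lem:ball}}

\lemball*

Number the lists $1,\dots,N$. Perturb the costs once, so that ties are broken first by distance from $a$ and then lexicographically. Call a selection on a set of lists \emph{optimal} if it is the cheapest one with its sum. It is then determined by its sum, and its restrictions are optimal too.

We define a procedure $\textsc{Search}(S,a,v,D)$ on a set $S$ of lists. It generates candidates and returns the cheapest one with sum $v$, if any. We show by induction that it returns the optimal selection $y$ with sum $v$ whenever $y$ is within distance $D$ of $a$. We may assume $D\le|S|$. Let $E$ be the set of lists on which $y$ and $a$ differ, and put $Q=(2D+1)^d2^L$.

For $S'\subseteq S$ and $D'<D$, the sums of the selections on $S'$ within distance $D'$ of $a$ lie in a known box with at most $Q$ integer points. Let $\Cand(S',D')$ consist of the outputs of $\textsc{Search}(S',a|_{S'},v',D')$ for all $v'$ in that box. We recompute these outputs whenever they are needed. If $|E\cap S'|\le D'$, then $y|_{S'}\in\Cand(S',D')$.

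\begin{claim}\label{clm:hash}
For $p\le\sqrt D$ we can enumerate $(D\log N)^{\Oh(1)}$ partitions of $S$ into $p$ groups such that, in one of them, each group contains at most $4D/p$ lists of $E$.
\end{claim}
\begin{proof}
For each of the first $D^2\lceil\log N\rceil$ primes $P\ge p$ and all $\sigma,\tau\in\Z_P$, put list $i$ into group $((\sigma i+\tau)\bmod P)\bmod p$. One of these primes divides no difference of two distinct elements of $E$. For this prime and uniform $\sigma,\tau$, the groups of the elements of $E$ are pairwise independent, and each group has probability at most $2/p$. By Chebyshev's inequality, a given group receives more than $4D/p$ elements with probability at most $p/(2D)$. A union bound over the groups completes the proof.
\end{proof}

If $D<64$, the candidates are all selections within distance $D$ of $a$. Otherwise we try every partition from Claim~\ref{clm:hash}, and the analysis concerns the balanced one.

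If $64\le D\le L^{50}$, take $p=8$. The candidates are all ways of combining one member of $\Cand(G,\lfloor D/2\rfloor)$ for each group $G$. They include $y$.

If $D>L^{50}$, put $\kappa=\lfloor D^{1/8}\rfloor$, $p=\kappa^4$ and $D'=\lfloor D^{9/10}\rfloor$. Since $\ln Q\le2L\log D$, we have $12D\ln Q/\kappa\le D^{9/10}$. Arrange the groups into $\kappa^2$ \emph{batches} of $\kappa^2$ groups each. For a batch $B$, let $\mathcal C_B$ consist of the members of $\Cand(B,D')$ that differ from $a$ on at most $4D/p$ lists of every group. As $|E\cap B|\le4D/\kappa^2$, we have $y|_B\in\mathcal C_B$.

In each batch we mark some groups. A pair of members of $\mathcal C_B$ is \emph{unresolved} if they differ on at least $\kappa$ groups but agree on all marked groups. While there is such a pair, mark a group on which the largest number of unresolved pairs differ. Each step resolves at least a fraction $1/\kappa$ of them, so at most $3\kappa\ln Q$ groups of the batch get marked. The union $U$ of all marked groups satisfies
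\[
|E\cap U|\le\kappa^2\cdot3\kappa\ln Q\cdot4D/\kappa^4\le D^{9/10}.
\]

For each $z\in\Cand(U,D')$, form a selection $a'$ by choosing in every batch $B$ a member of $\mathcal C_B$ that agrees with $z$ on the marked groups. Skip $z$ if this is impossible. Otherwise take the output of $\textsc{Search}(S,a',v,D')$ as a candidate. For $z=y|_U$ the choice is possible, and $a'$ differs from $y$ on fewer than $\kappa$ groups per batch. Their distance is then at most $\kappa^3\cdot8D/\kappa^4\le D^{9/10}$, so $y$ is a candidate.

It remains to bound the resources. A call makes $(Q\log N)^{\Oh(1)}$ recursive calls. While the radius exceeds $L^{50}$, its logarithm shrinks geometrically. So the factors $(2D+1)^d$ of these levels multiply to $D^{\Oh(d)}$. On a level with radius at least $2^L$, the factor $2^L$ is at most the radius. Only $\Oh(\log L)$ levels have a smaller radius, and those with radius at most $L^{50}$ have $Q=2^{\Oh(L)}$. The product of the values $Q$ along a branch is thus $D^{\Oh(d)}2^{\Oh(L\log L)}$.

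The depth is $\ell=\Oh(\log L+\log\log D)$, and $(\log N)^{\Oh(\ell)}\le N\,2^{\Oh(\ell^2)}\le ND\,2^{\Oh(L)}$. This gives the stated time. Each call stores a polynomial amount of data, which proves Lemma~\ref{lem:ball}.

\subsection{A core for the wide blocks: Proof of Lemma~\ref{lem:core}}

\lemcore*

No non-zero integer vector $g$ in the kernel of the constraint matrix has $|g_j|\le x^*_j$ for all $j$. Otherwise $x^*$ would be the midpoint of the solutions $x^*+g$ and $x^*-g$. We use this twice.

First, every brick of $x^*$ has fewer than $L^2$ positive entries. If it had $L^2$ of them, two distinct subsets of these would have the same cardinality and the same column sum, because $(L^2+1)(2L^2\Delta+1)^r<2^{L^2}$. The difference of their indicator vectors would be such a $g$.

Second, consider $m\le L$ disjoint pairs of variables, each pair inside one brick and with both values at least $L$. In each pair, transfer between $0$ and $L-1$ units from the first variable to the second. The $L^m$ choices change the global sum in pairwise different ways, since otherwise the difference of two choices would be such a $g$. Hence $L^m\le(4L^2\Delta+1)^r\le2^{3L}$, so there are at most $3L/\log L$ such pairs. A brick with $a\ge2$ values of at least $L$ supplies at least $a/3$ pairs. These bricks therefore contain at most $9L/\log L$ such values in total.

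By the first bound, we can choose $x^\circ$ with $\min\{x^*_j,L\}\le x^\circ_j\le x^*_j$ and with the required brick sums. Property~2 is immediate, and Property~3 is the second bound. Replacing $x^\circ$ inside $x^*$ by a different vector with the same sums gives a different solution, which must be more expensive. This proves Property~1 and the lemma.

\subsection{The algorithm}\label{sec:alg}

We may assume $b^{(i)}\ge0$ for all $i\in[n]$. Replace $c_j$ by $(q+1)^{nt}c_j+(q+1)^{j-1}$ for $j\in[nt]$. If \eqref{P1} is feasible, it now has a unique optimal solution $x^*$, which is also optimal for the original costs. Among equal columns of a block, keep only the cheapest.

Put $L'=12L$ and $D=D_{L'}$. If $n>D$, let $W$ be the set of wide blocks, and otherwise let $W=[n]$. In both cases $(|W|+1)^{\Oh(r)}\le(w+1)^{\Oh(r)}2^{\Oh(L\log L)}$. For every $v\in\Z^r$ with $\nrm v_\infty\le|W|L^3\Delta$, do the following.

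\begin{enumerate}
\item For each $i\in W$, create $\min\{b^{(i)},L^3\}$ lists, each offering the columns of $T^{(i)}$ at their costs. Apply Lemma~\ref{lem:ball} with parameter $L'$, target $v$, any starting selection, and radius equal to the number of lists. Let $x^\circ$ count how often each column is selected. Skip $v$ if the search fails or if $x^\circ$ violates Property~3 of Lemma~\ref{lem:core}.
\item In the bricks of $W$, fix every variable that is not heavy to its value in $x^\circ$. In every brick with at most one free variable, use the local equation to fix the whole brick; skip $v$ if this is impossible. In each remaining brick outside $W$, eliminate one of the two variables. In each remaining brick of $W$, keep the local equation as an ordinary row. Give the free variables of brick $i$ the range $[0,b^{(i)}]$.
\item The result is an instance of \eqref{P2}. Apply Lemma~\ref{lem:locate} to it with parameter $L'$, and search around each enumerated vector $\hat x$ as described below.
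\end{enumerate}
Return the cheapest solution of \eqref{P1} that was found, or report infeasibility if there was none.

The instance in Step~3 has $r$ rows with entries at most $2\Delta$ in absolute value, and at most $5L/\log L$ rows with entries in $\{0,1\}$. These bounds are $L'$-admissible, because $(2L'\Delta)^r(L')^{5L/\log L}\le2^{2L}2^{10L}$.

If $n\le D$, the instance has at most $9L/\log L$ variables. We then try all $(2D+1)^{9L/\log L}=2^{\Oh(L\log L)}$ integer vectors within $\ell_\infty$-distance $D$ of $\hat x$. If $n>D$, we create for each variable $j$ a total of $\min\{D,u_j-\hat x_j\}$ lists offering to raise it by one, and $\min\{D,\hat x_j\}$ lists offering to lower it by one. Each list also offers to do nothing. There are at most $2n^2t$ lists. We apply Lemma~\ref{lem:ball} with radius $D$ around the selection that does nothing, using the residual right-hand side of $\hat x$ as the target. Here $d=\Oh(L/\log L)$, so $D^{\Oh(d)}=2^{\Oh(L\log L)}$.

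When $v$ is the global sum of the vector in Lemma~\ref{lem:core}, Step~1 recovers that vector. The instance of Step~2 then has a unique optimum, which corresponds to $x^*$, and Step~3 finds it. There are $(|W|+1)^r2^{\Oh(L)}$ choices of $v$. The total time is therefore $(w+1)^{\Oh(r)}2^{\Oh(L\log L)}\cdot\poly$, and the space is polynomial.

For the last sentence of Theorem~\ref{thm:main}, put $D_1=(12r\Delta+1)^r$. If $n\le D_1$, the bound just proved suffices, so let $n>D_1$. An optimal vertex of the LP relaxation has at most $2r$ fractional entries. Round them up or down within their bricks to get an integer vector $\bar x$ that satisfies the local equations. It is supported on variables of reduced cost zero.

Write $x^*-\bar x$ as a sum of unit transfers within bricks, each from a variable with $x^*_j<\bar x_j$ to one with $x^*_j>\bar x_j$. Every transfer has non-negative reduced cost and a global vector of norm at most $2\Delta$, and their total has norm at most $2r\Delta$. No non-empty subset of them sums to zero, since undoing it would give a second optimum. By Proposition~\ref{prop:steinitz}, they can be ordered with distinct prefix sums of norm at most $6r\Delta$. So there are at most $D_1$ transfers. For each variable $j$, create $\min\{\bar x_j,D_1\}$ lists offering all transfers out of $j$ or no change. Lemma~\ref{lem:ball} finds $x^*$ in polynomial space and time $D_1^{\Oh(r)}2^{\Oh(L\log L)}\cdot\poly$. This completes the proof of Theorem~\ref{thm:main}.

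\section{Dealing with inequalities in constraints}

As in \cite{GJSZ}, allow each global constraint to use $\le$, $=$ or $\ge$, and each local constraint to use $\le$ or $=$.

For a local inequality, add a zero column of cost zero to its block. For a global inequality in row $i$, negate the row if necessary so that it uses $\le$. Its slack is at most $|b^{(0)}_i|+\Delta q$. Add a block with this right-hand side and two columns of cost zero, namely the zero vector and the $i$-th unit vector. The new blocks are narrow, and $r$ and $\Delta$ do not change. Equal block widths can be restored by repeating columns together with their costs.

\begin{corollary}\label{cor:ineq}
Theorem~\ref{thm:main} also holds with these inequalities, where a block with a local inequality is counted as wide if it has at least two distinct non-zero columns.
\end{corollary}

\section{Applications}

\subsection{Lobbying in multiple referenda}

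In \textsc{Lobbying} we are given a binary matrix with $m$ columns. We want to replace as few rows as possible by all-ones rows so that every column has a majority of ones. Use one variable in $\{0,1\}$ for each row, and one inequality for each column, requiring enough of its zeros to be changed. This program has $r=m$, coefficients in $\{0,1\}$ and no wide block. Corollary~\ref{cor:ineq} gives the following.

\begin{theorem}
\textsc{Lobbying} can be solved deterministically in polynomial space and time $2^{\Oh(m\log^2m)}\cdot\poly$.
\end{theorem}

The algorithm of \cite{GJSZ} takes $2^{\Oh(m^2)}\cdot\poly$ time and space.

\subsection{Stringology}

In \textsc{$\delta$-Multi Strings} \cite{KKM} we are given $k$ strings of equal length over an alphabet $\Sigma$, possibly with wildcards. We seek a string whose distance to each of them lies in a prescribed interval, optionally minimizing the sum of the distances. Distances are sums over positions of integer character distances, each at most $\Delta$, where $\Delta\ge4$.

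Use one block with right-hand side $1$ for each position, with a column for each character, and $2k$ global inequalities. Positions with the same pattern of input characters have equal blocks and can be merged, which leaves at most $(|\Sigma|+1)^k$ blocks. If $|\Sigma|=2$, none of them is wide. Corollary~\ref{cor:ineq} gives the following.

\begin{theorem}
\textsc{$\delta$-Multi Strings} can be solved deterministically in polynomial space and time $|\Sigma|^{\Oh(k^2)}(k\Delta)^{\Oh(k(\log k+\log\log\Delta))}\cdot\poly$. For $|\Sigma|=2$, the first factor can be omitted.
\end{theorem}

\begin{corollary}
\textsc{Binary Closest String} with $k$ strings can be solved deterministically in polynomial space and time $2^{\Oh(k\log^2k)}\cdot\poly$.
\end{corollary}

For this problem, the algorithm of \cite{GJSZ} takes $2^{\Oh(k^2)}\cdot\poly$ time and space.

\end{document}
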